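# Learning by Relative Distances in Hamming Space: The Ternary Counting Bound Is Almost Tight

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the number of queries needed for exact learning in the *Relative Distances (RD)* model of Fraiman and Ben-David, when the metric space is a Hamming cube. The student presents any two points of the cube and is told which is closer to the target, or that they tie. Counting shows that a class $C$ requires $\log_3|C|-O(1)$ queries.

We show that for no class can this lower bound be raised by more than 0.15% and an additive constant. Every class, in every dimension, has a randomized student that never errs and uses $1.0015\log_3|C|+O(1)$ queries in expectation. It also has a deterministic student that uses $1.047\log_3|C|+O(1)$ queries. The main step is that every distribution on the cube with sufficiently small atoms is split by some comparison into three parts of mass at most $0.35+o(1)$. An example shows that $0.35$ cannot be lowered below $0.3485$.

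As an application we obtain a $1.047$-competitive algorithm for finding an unknown number of counterfeit coins with a balance. The best earlier ratio known to us is about $2.085$.

## 1 Introduction

We ask how much of the information in a comparison of distances a student can use. Learning by distances was introduced by Ben-David, Itai and Kushilevitz [BIK]. Fraiman and Ben-David [FB] added the RD model, in which the teacher only compares the distances of two hypotheses from the target.

[FB] learn the Hamming graph $H_n$, the symmetric functions and the majority functions with $n+O(1)$ comparisons. Their general lower bound is $\log_4|C|$, which is about $n/2$ for the exact learning of these classes. All three classes lie in a Hamming cube, since a Boolean function may be identified with its truth table.

We narrow this factor of two to $1.0015$ for randomized students, and to $1.047$ for deterministic ones, for *all* subsets of the cube at once. For the three classes above, the randomized complexity lies between $0.6309n-O(1)$ and $0.6319n+O(1)$. The lower bound is a simple count (section 3). The difficulty is in the upper bound, because a comparison is worth a full ternary digit only if about a third of the remaining candidates give an exact tie. In section 4 we prove that a comparison with this property, which also divides the other candidates evenly, exists for every large set of candidates. An example in section 3 shows that the constant in this theorem is within $0.0015$ of the best possible. The learning bounds follow in section 5.

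The comparisons we construct can be carried out on a two-pan balance, so the closest earlier work concerns counterfeit coins. That work treats particular classes.

- For $d$ false coins among $n$, with $d$ known, Pyber [Py] uses at most $\lceil\log_3\binom nd\rceil+15d$ weighings.
- For the whole cube, Li [Li] uses $\lceil 7n/11\rceil\approx0.6364n$ weighings, and Li and von Eitzen [LE] raise the counting bound by an additive constant. For this class Li's bound is better than our deterministic bound, but larger than our randomized one.
- When $d$ is unknown, one compares the cost with the optimum for known $d$. Competitive ratios of $3\log_23$, $2\log_23$ and $\frac32\log_23$ were obtained in turn (see [WYK]). The smallest ratio we know of is $\log_23+\frac12\approx2.085$, due to Wan and Du [WD].

In section 6 we reduce the competitive ratio to $1.047$.

Proving that a balanced query always exists is a familiar plan, used for example by Kahn and Saks [KS] for sorting under partial information. We are not aware of an earlier three-way splitting theorem for arbitrary subsets of the cube. We do not determine whether our factors can be replaced by $1+o(1)$.

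## 2 Preliminaries

The metric space is $X=\{0,1\}^N$ with the Hamming distance $d$, and a *concept class* is a nonempty set $C\subseteq X$. For Boolean functions of $n$ variables $N=2^n$, and $d$ is the metric of [FB] up to scaling.

Let $t\in C$ be the target. A *query* is a pair $(v,v')$ of points of $X$, not necessarily in $C$. If $v'=t$ the answer is $SUCCESS$ and learning ends. Otherwise the answer is the *outcome* of the query, which is the sign of

$$d(v,t)-d(v',t)=\sum_i w_i(2t_i-1),\qquad w=v'-v. \tag{1}$$

Every $w\in\{-1,0,1\}^N$ arises from some query.

**Definition 1** *A* weighing *is a vector $w\in\{-1,0,1\}^N$ with $\sum_iw_i=0$.*

By (1), the outcome of a weighing is the sign of $w\cdot t$. If $t$ marks the light coins among $N$ coins of two weights, this is what a balance shows when the coins with $w_i=1$ are weighed against those with $w_i=-1$.

### 2.1 Measures of Complexity

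We count queries only, and make no claim about computation time. The cost of a deterministic student is its largest number of queries over all targets. A randomized student must reach $SUCCESS$ on every run, and its cost is its largest expected number of queries over all targets. The additive constants in our upper bounds do not depend on $N$ or $C$, but they come from Ramsey's theorem and are very large.

## 3 Lower Bounds

We first sharpen the count of [FB]. Since $SUCCESS$ ends the process, it does not contribute to the branching.

**Theorem 1** *Every student for $C$, deterministic or randomized, has cost at least $\log_3|C|-1$.*

**Proof** A deterministic student has at most $3^{j-1}$ possible $j$-th queries, and each succeeds on at most one target. So fewer than $3^l/2$ targets are found within $l$ queries. Let $k=\lfloor\log_3|C|\rfloor$. For a uniformly random target the expected number of queries is at least

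$$\sum_{l=0}^k\Big(1-\frac{3^l}{2|C|}\Big)\ge k+\frac14 .$$

A randomized student is a mixture of deterministic ones. □

The next example limits what a single query can achieve. Its largest atom, $0.7^N$, tends to zero.

**Theorem 2** *Let the bits of $t\in\{0,1\}^N$ be independent, each equal to $1$ with probability $0.3$. Then every query has an outcome of probability greater than $0.3485$.*

**Proof** Replacing $w$ by $-w$ if necessary, assume $\sum w_i\ge0$. If this sum is odd, (1) never vanishes and some outcome has probability at least $1/2$.

Otherwise let $\sum w_i=2e$. The outcome is the sign of $S+Y$. Here $S$ is a sum of some number $m$ of independent differences of two bits, and $Y$ is an independent copy of $\mathrm{Bin}(2e,0.3)-e$. A difference of two bits has the law of a difference of two *fair* bits with probability $0.84$, and is $0$ otherwise. Hence $S$ is symmetric, $0$ is a most likely value of $S$, and $f_m=\Pr[S=0]$ decreases with $m$.

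Suppose $e=0$. We have

$$f_3=0.58^3+\tfrac32(0.58)(0.42)^2=0.34858,$$
$$f_4=0.58^4+3(0.58)^2(0.42)^2+\tfrac38(0.42)^4<0.3029 .$$

For $m\le3$ a tie has probability above $0.3485$. For $m\ge4$ each other outcome has probability at least $(1-f_4)/2>0.3485$.

Suppose $e\ge1$, and let $P_-,P_0,P_+$ be the probabilities of the outcomes. Then $\Pr[Y=0]\le0.42$, and $\Pr[Y=-y]\ge\frac{49}9\Pr[Y=y]$ for $y\ge1$. Therefore

$$P_--P_+=\sum_{y\ge1}\big(\Pr[Y=-y]-\Pr[Y=y]\big)\Pr[-y\le S<y]\ \ge\ \tfrac{40}{58}(0.58)\Pr[S=0]\ \ge\ 0.4P_0 .$$

So $P_-\ge0.5-0.3P_0$, and $\max(P_-,P_0)\ge5/13$. □

## 4 Splitting a Distribution into Three Parts

In this section we prove the main theorem. Fix numbers

$$\tfrac3{10}\le a\le\tfrac5{16},\qquad b=\tfrac{11}8a-\tfrac1{16},$$

and note that $b\ge 7/20$.

**Theorem 3** *For every $\eta>0$ there is $\beta>0$ with the following property. Let $N$ be arbitrary, and let $\mu$ be a distribution on $\{0,1\}^N$ with $\mu(t)\le\beta$ for all $t$. Then there are a weighing and a number $z\in[a,b]$ such that the probabilities of the outcomes $-,0,+$ are within $\eta$ of $\frac{1-z}2,\ z,\ \frac{1-z}2$, respectively.*

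For $a=3/10$ we have $b=7/20$, and every outcome has probability at most $0.35+\eta$. By Theorem 2, no number below $0.3485$ can replace $0.35$.

The weighing is the sum of two parts. The coarse part is sampled from sets of coordinates that behave almost exchangeably. It is symmetric, but it changes the probability of a tie in large steps. On the targets that such sets do not reach, the coordinates fall into boundedly many clusters of small diameter. Pairs inside these clusters form the fine part, which can be tuned in small steps.

Below, $t$ and $t'$ are independent samples from $\mu$ unless they are said to be fixed.

### 4.1 Regular Sets

For a set $E$ of $K$ coordinates, put

$$p_E(t)=\frac1K\sum_{i\in E}t_i,\qquad u_E(t)=2p_E(t)(1-p_E(t))\le\frac12,$$
$$\mathrm{cov}_E(t,t')=\frac1K\sum_{i\in E}t_it'_i-p_E(t)p_E(t').$$

**Definition 2** *A $K$-set $E$ is* regular *if $\mathbb E\,\mathrm{cov}_E(t,t')^2\le2/K$.*

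The next lemma is a version of the standard use of Ramsey's theorem to obtain approximate exchangeability.

**Lemma 1** *For every $K$ there is $R=R(K)$ such that, for every $\mu$, any $R$ coordinates contain a regular $K$-set.*

**Proof** Let $A_{ij}=\mathbb E\,t_it_j$. Divide $[0,1]$ into $\lceil\sqrt K\rceil$ equal intervals, and color each pair $\{i,j\}$ by the interval containing $A_{ij}$. For large $R$, Ramsey's theorem gives a $K$-set $E$ and $c\in[0,1]$ with $|A_{ij}-c|\le K^{-1/2}$ for all distinct $i,j\in E$.

Restrict all vectors and matrices to $E$. Let $U$ be the all-ones matrix, and let $P=I-U/K$, an orthogonal projection. Since $\mathrm{cov}_E(t,t')=t^{\top}Pt'/K$,

$$K^2\,\mathbb E\,\mathrm{cov}_E^2=\|PAP\|_F^2=\|P(A-cU)P\|_F^2\le\|A-cU\|_F^2\le2K .\qquad\square$$

**Definition 3** *A* list *is a sequence $T=(E_1,\dots,E_m)$ of regular $K$-sets, possibly empty and possibly with repetitions. Its random vector is*

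$$V_T=\sum_{k=1}^m(e_{i_k}-e_{j_k}),$$

*where $e_i$ is the $i$-th unit vector, and $i_k,j_k$ are uniform in $E_k$. All these choices are independent of each other and of $t$. We write $z(T)=\Pr[V_T\cdot t=0]$.*

The vectors $V_T$ and $-V_T$ have the same law. Regularity ensures that one sample of $V_T$ behaves like the average.

**Lemma 2** *Fix a list $T$ of length $m$, a vector $y\in\mathbb Z^N$ and an outcome $\sigma$. The random variable $\mu\{t:\operatorname{sgn}((y+V_T)\cdot t)=\sigma\}$ has variance at most $4m\sqrt{2/K}$.*

**Proof** For fixed $t$, let $F_t$ be the indicator of $\operatorname{sgn}((y+V_T)\cdot t)=\sigma$. It is a function of the $2m$ sampled bits of $t$. The variance in question is $\mathbb E_{t,t'}\mathrm{Cov}(F_t,F_{t'})$.

For $i$ uniform in $E$, the law of $(t_i,t'_i)$ is at total variation distance $2|\mathrm{cov}_E(t,t')|$ from the product of its marginals. The $2m$ samples are independent, so

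$$\mathrm{Cov}(F_t,F_{t'})\le4\sum_k|\mathrm{cov}_{E_k}(t,t')|.$$

Take expectations and use regularity. □

### 4.2 Coarse Tuning

For fixed $t$, the variable $V_T\cdot t$ has the following description in law. Declare the $k$-th summand *active* with probability $2u_{E_k}(t)$, independently for each $k$. An active summand is a difference of two fair bits, and an inactive one is $0$. A sum of $j$ active summands equals $0$ with probability $c_j=\binom{2j}j4^{-j}$, and no other value is more likely. The numbers $c_j$ decrease to $0$.

The next lemma says that the probability of a tie cannot jump over the interval $[a,b]$.

**Lemma 3** *If $z(T)\le b$, then some sublist $T'$ of $T$ satisfies $a\le z(T')\le b$.*

**Proof** Take a minimal sublist $T'$ with $z=z(T')\le b$. Let $m$ be its length, and suppose that $z<a$. Let $J\le m$ be the number of its active summands, for a random $t$. Then $z=\mathbb E\,c_J$. Since $c_3=5/16\ge a$, we have $m\ge4$.

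Deleting an entry of $T'$ replaces $c_J$ by $c_{J-1}$ when that entry is active, and changes nothing otherwise. Put $g_0=0$ and

$$g_j=j(c_{j-1}-c_j)=\frac{j\,c_j}{2j-1}\qquad(j\ge1).$$

By minimality, every deletion raises the probability of a tie above $b$. Averaging over the $m$ deletions gives

$$b<z+\frac{\mathbb E\,g_J}m. \tag{2}$$

The first values are as follows.

| $j$ | 0 | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|---|
| $c_j$ | 1 | 1/2 | 3/8 | 5/16 | 35/128 | 63/256 |
| $g_j$ | 0 | 1/2 | 1/4 | 3/16 | 5/32 | 35/256 |

- If $m=4$, use $g_j\le\frac32c_j-\frac14$ for $j\le4$. Then (2) gives $b<\frac{11}8a-\frac1{16}$.
- If $m=5$, use $g_j\le\frac54c_j-\frac18$ for $j\le5$. Then (2) gives $b<\frac54a-\frac1{40}$.
- If $m\ge6$, use $g_j\le c_j$. Then (2) gives $b<\frac76a$.

Since $a\ge3/10$, each right-hand side is at most $b$, a contradiction. □

### 4.3 A Decomposition

**Lemma 4** *For every $0<\gamma<1/10$ there is $m_0=m_0(\gamma)$, and for every $K\ge5$ there is $\beta=\beta(\gamma,K)>0$, such that the following holds. If all atoms of $\mu$ are at most $\beta$, then there are a list $T$ of at most $m_0$ regular $K$-sets, a set $Z\subseteq\{0,1\}^N$, and vectors $D_1,\dots,D_q$ of the form $e_i-e_j$ with $i\neq j$. The supports of the $D_k$ are disjoint from each other and from the sets of $T$, and:*

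1. *for each fixed $t\notin Z$, the variable $V_T\cdot t$ takes no value with probability above $\gamma$;*
2. *$\mu\{t\in Z:D_k\cdot t\ne0\}\le4\gamma$ for every $k$;*
3. *$\mu\{t\in Z:D_k\cdot t=0\text{ for all }k\}\le2\gamma$.*

**Proof** Start with $Z=\{0,1\}^N$. As long as some regular $K$-set $E$ satisfies

$$\mu\{t\in Z:u_E(t)\ge\gamma\}\ge\gamma,$$

record $E$ and remove these points from $Z$. At most $1/\gamma$ sets are recorded.

Choose $\ell=\ell(\gamma)$ so that $\mathbb E\,c_J\le\gamma$ for $J\sim\mathrm{Bin}(\ell,2\gamma)$. Let $T$ consist of $\ell$ copies of each recorded set, and put $m_0=\ell/\gamma$. For $t\notin Z$, at least $\ell$ summands are each active with probability at least $2\gamma$. This proves property 1.

For the final $Z$, define a pseudometric on the coordinates by $\rho(i,j)=\mu\{t\in Z:t_i\ne t_j\}$. For every regular $K$-set $E$, the stopping rule gives

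$$\frac1{K^2}\sum_{i,j\in E}\rho(i,j)=\sum_{t\in Z}\mu(t)u_E(t)\le\gamma+\frac\gamma2<\Big(1-\frac1K\Big)2\gamma .$$

So $E$ contains two distinct coordinates at distance at most $2\gamma$. By Lemma 1, a maximal set of coordinates with pairwise distances above $2\gamma$ has fewer than $R=R(K)$ elements. Hence the coordinates outside the recorded sets can be partitioned into fewer than $R$ clusters of diameter at most $4\gamma$.

Call a cluster *large* if it has at least $2/\gamma$ elements. At most $2^{(K+2R)/\gamma}$ points $t$ are constant on every large cluster. Put $\beta=\gamma\,2^{-(K+2R)/\gamma}$, so that these points have total mass at most $\gamma$.

Pair up each large cluster uniformly at random, leaving one coordinate over if its size is odd. The pairs define the vectors $D_k$, and property 2 holds for every pairing.

Suppose that a fixed $t$ is not constant on a large cluster of size $s$. Its minority value there occurs $r$ times, where $1\le r\le h=\lfloor s/2\rfloor$. To find the probability that no pair contains both values, we may fix the pairing and choose the $r$ positions at random. This probability is at most

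$$\frac{\binom h{\lfloor r/2\rfloor}}{\binom sr}\le\frac1{\binom{s-h}{\lceil r/2\rceil}}\le\frac2s\le\gamma .$$

The expected mass in property 3 is therefore at most $2\gamma$, and some pairing satisfies it. □

### 4.4 Fine Tuning

It remains to treat the case in which the list $T$ leaves too many ties.

**Lemma 5** *For every $\theta>0$ there is $0<\gamma<1/200$ such that the following holds. Suppose that $T,Z,D_1,\dots,D_q$ have properties 1–3 of Lemma 4, and that $z(T)>b$. Then for some $y=\sum_kx_kD_k$ with $x\in\{-1,0,1\}^q$, the variable $W=(y+V_T)\cdot t$ satisfies*

$$|\Pr[W=0]-b|\le\theta,\qquad|\Pr[W>0]-\Pr[W<0]|\le\theta .$$

**Proof** Choose an integer $Q$ with $6Q^{-1/4}\le\theta/4$. Then choose $\gamma<1/200$ with $18\gamma\le\theta$ and $32Q\gamma<\theta^2$. Write $W_x$ for the variable defined by $x$, and put

$$M(x)=\Pr[W_x=0],\qquad\Delta(x)=\Pr[W_x>0]-\Pr[W_x<0].$$

These probabilities are over $t$ and $V_T$. We construct a path from some $x$ to $-x$ along which $M$ stays close to $b$.

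*A random path.* Let the $x_k$ be independent, equal to $1$ and to $-1$ with probability $\lambda/2$ each, and to $0$ otherwise. For $\lambda=0$ we have $\mathbb EM(x)=z(T)>b$. For $\lambda=2/3$, a fixed $t$ with some $D_k\cdot t\neq0$ gives a tie with probability at most $1/3$, as one sees by conditioning on everything except $x_k$. Properties 1 and 3 then give $\mathbb EM(x)\le\frac13+3\gamma<b$. By continuity we can fix $\lambda$ with $\mathbb EM(x)=b$.

Give each index $k$ an independent uniform time $\tau_k\in(0,1)$. Let $x(s)$ be obtained from $x$ by negating the entries with $\tau_k\le s$. Then $x(0)=x$, $x(1)=-x$, and each $x(s)$ has the law of $x$. Almost surely the entries are negated one at a time.

*Some point of the path is balanced.* Negating $x_k$ changes $W_x$ by at most $2$, and only if $D_k\cdot t\ne0$. So the sign of $W_x$ can change only in two cases: $t\in Z$ and $D_k\cdot t\ne0$, or $t\notin Z$ and $|W_x|\le2$. These have probability at most $4\gamma$ and $5\gamma$. Thus each step changes $\Delta$ by at most $18\gamma$. The symmetry of $V_T$ gives $\Delta(-x)=-\Delta(x)$. Hence some point of the path has $|\Delta|\le18\gamma\le\theta$.

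It now suffices to show that, with positive probability, $|M(x(s))-b|\le\theta$ for *all* $s$. For $0\le j<Q$ let $I_j=[j/Q,(j+1)/Q]$, and define two functions of the path:

$$A_j=\Pr[t\in Z\text{ and }W_{x(j/Q)}=0],$$
$$B_j=\Pr[t\in Z\text{ and }\operatorname{sgn}W_{x(s)}\text{ is not constant on }I_j].$$

By property 1,

$$|\mathbb EA_j-b|\le\gamma,\qquad|M(x(s))-A_j|\le B_j+\gamma\quad(s\in I_j). \tag{3}$$

*The mean of $B_j$.* Fix $t$, $V_T$ and the set of indices $k$ with $x_k(D_k\cdot t)\ne0$. Let this set have size $h$. At time $j/Q$ the corresponding summands are independent uniform signs, independent also of the times $\tau_k$. The expected number of them negated during $I_j$ is $h/Q$. If $h\le\sqrt Q$, the sign of $W$ changes during $I_j$ with probability at most $Q^{-1/2}$.

If $h>\sqrt Q$, put $r=\sqrt h\,Q^{-1/3}$. Given the times, the displacement of $W$ during $I_j$ is a random walk with steps $\pm2$. By Kolmogorov's maximal inequality, averaged over the times, its absolute value reaches $r$ with probability at most $4h/(Qr^2)=4Q^{-1/3}$. The value $W_{x(j/Q)}$ has a fixed parity, and takes each value with probability at most $h^{-1/2}$. So it lies in $[-r,r]$ with probability at most

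$$(r+1)h^{-1/2}\le Q^{-1/3}+Q^{-1/4}.$$

If neither event occurs, the sign is constant on $I_j$. Combining the two cases, $\mathbb EB_j\le6Q^{-1/4}\le\theta/4$.

*Concentration.* We use the "variance drop" argument based on Hoeffding's decomposition (see [MB]). Each $A_j$ and each $B_j$ has the form $F=\sum_{t\in Z}\mu(t)F_t$. Here $F_t\in[0,1]$ depends only on those independent variables $(x_k,\tau_k)$ for which $D_k\cdot t\ne0$.

Let $F_t=\sum_SF_{t,S}$ be the orthogonal Hoeffding decomposition, indexed by $S\subseteq\{1,\dots,q\}$. For $S\ne\emptyset$, property 2 shows that the points $t\in Z$ with $F_{t,S}\ne0$ have mass at most $4\gamma$. By Cauchy–Schwarz,

$$\mathrm{Var}\,F=\sum_{S\ne\emptyset}\Big\|\sum_{t\in Z}\mu(t)F_{t,S}\Big\|_2^2\le4\gamma\sum_{t\in Z}\mu(t)\,\mathrm{Var}\,F_t\le\gamma .$$

By Chebyshev's inequality, all $2Q$ variables $A_j,B_j$ are within $\theta/4$ of their means with probability at least $1-32Q\gamma/\theta^2>0$. On this event, (3) gives $|M(x(s))-b|\le3\theta/4+2\gamma\le\theta$ for all $s$. □

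### 4.5 Proof of Theorem 3

Put $\theta=\eta/2$. Take $\gamma$ from Lemma 5 and $m_0$ from Lemma 4. Choose $K\ge5$ with

$$\frac{12m_0\sqrt{2/K}}{\theta^2}+\frac{2m_0^2}K<1, \tag{4}$$

and let $\beta=\beta(\gamma,K)$. Apply Lemma 4 to $\mu$.

If $z(T)\le b$, replace $T$ by the sublist of Lemma 3, let $z$ be its probability of a tie, and put $y=0$. If $z(T)>b$, take $y$ from Lemma 5 and put $z=b$. In both cases the three outcome probabilities of $(y+V_T)\cdot t$, averaged over $V_T$, are within $\theta$ of $\frac{1-z}2,z,\frac{1-z}2$.

Now sample $V_T$. By Lemma 2 and Chebyshev's inequality, the first term of (4) bounds the probability that some outcome probability is more than $\theta$ from its average. The second term bounds the probability that two sampled coordinates coincide. Some sample avoids both events. The support of $y$ misses the sets of $T$, so for this sample $w=y+V_T$ is a weighing, and it has the required outcome probabilities. □

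## 5 Learning Boolean Functions

We now show that Theorem 1 is almost tight for every class.

**Theorem 4** *There is an absolute constant $\kappa$ such that, for every $N$, every class $C\subseteq\{0,1\}^N$ has*

1. *a deterministic student of cost at most $1.047\log_3|C|+\kappa$;*
2. *a randomized student of cost at most $1.0015\log_3|C|+\kappa$.*

**Proof** A weighing may happen to receive the answer $SUCCESS$. This only shortens the process, so we analyze the students as if they always received its outcome.

1. Use Theorem 3 with $a=3/10$. Since $\ln3/\ln(20/7)<1.0465$, we can choose $\eta$ so that $\alpha=0.35+\eta$ satisfies $\ln3/\ln(1/\alpha)<1.047$. While at least $1/\beta$ candidates remain, the student applies the theorem to the uniform distribution on them. Each weighing multiplies their number by at most $\alpha$. The last candidates, fewer than $1/\beta$, are tried one by one with queries $(v,v)$.

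2. Use $a=0.307$, so $b=0.359625$. The entropy of $(\frac{1-z}2,z,\frac{1-z}2)$, in natural units, is concave in $z$ and exceeds $1.09702$ at both $z=a$ and $z=b$. For small $\eta$, the outcome of the weighing of Theorem 3 therefore has entropy at least $1.097$.

Let the target be drawn from a known distribution with support $C$. The student maintains the conditional distribution given the answers so far. If some point $v$ has conditional probability above $\beta$, it *tests* $v$ with the query $(v,v)$. Otherwise it uses the weighing of Theorem 3. Every unsuccessful query removes a candidate, so at most $|C|$ queries are made.

Each test succeeds with conditional probability above $\beta$, and exactly one test succeeds. So the expected number of tests is at most $1/\beta$. The sequence of answers is a function of the target, so its entropy is at most $\ln|C|$. By the chain rule, the expected number of weighings is at most

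$$\frac{\ln|C|}{1.097}\le1.0015\log_3|C| .$$

Only finitely many deterministic students learn $C$ within $|C|$ queries. For every distribution of full support, and hence by continuity for every distribution on $C$, one of them has average cost at most $1.0015\log_3|C|+1/\beta$. The minimax theorem gives a mixture of them that meets this bound on every target. □

**Corollary 5** *Consider the vertices of $H_n$, the symmetric functions of $n$ variables, the majority functions of nonempty subsets of $n$ variables, or the parity functions of such subsets. In the last three cases, allow all Boolean functions of $n$ variables as hypotheses. For each of these classes, the randomized cost of exact RD learning lies between $0.6309n-O(1)$ and $0.6319n+O(1)$. The deterministic cost is at most $0.661n+O(1)$.*

**Proof** Each class has $2^{n+O(1)}$ members. Apply Theorems 1 and 4. □

**Remark** Theorem 4 needs the coordinates to have equal weights. If they are given positive weights that are linearly independent over the rationals, two distinct hypotheses never tie. The count in Theorem 1 then gives the lower bound $\log_2|C|-O(1)$ for every class.

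## 6 An Unknown Number of Counterfeit Coins

There are $n$ coins of two weights, of which $d$ are light, where $0<d<n$. An algorithm must find the light coins with a balance, without knowing $d$ and without extra coins. It is *$c$-competitive* if its number of weighings is at most $c$ times the worst-case optimum for known $d$, plus an absolute constant. That optimum is at least $\log_3\binom nd$.

A balance gives no $SUCCESS$ answer. We replace that answer by using a theorem of Alon and Vũ [AV] (see also [AKV]). Let $m(k)$ be the largest number of coins, of two possible weights, for which $k$ weighings can decide whether all the weights are equal. Their theorem states that $m(k)=k^{(1/2+o(1))k}$.

**Lemma 6** *Whether a given nonempty proper subset of the $n$ coins is exactly the set of light coins can be decided with $\nu(n)=o(\log n)$ weighings.*

**Proof** To decide whether $s\le n$ coins are all equal, take the largest $k$ with $m(k)\le s$, and first check $m(k)$ of them. Then repeatedly weigh unchecked coins against equally many checked ones. Since there are only two weights, the pans balance exactly when all the new coins equal the checked ones. So the checked set can be doubled with each weighing. The total is at most $k+\lceil\log_2(m(k+1)/m(k))\rceil$, which is $o(\log s)$ as $s\to\infty$.

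Apply this to the given subset and to its complement, and then compare one coin from each. □

**Theorem 6** *There are an absolute constant $\kappa'$ and a deterministic algorithm that, for all $0<d<n$ and without knowing $d$, finds the light coins in at most $1.047\log_3\binom nd+\kappa'$ weighings. In particular, it is $1.047$-competitive.*

**Proof** Take $\alpha$ and $\beta$ as in part 1 of the proof of Theorem 4. Fix $\epsilon>0$ with

$$\frac{(1+\epsilon)^2}{\ln(1/\alpha)}+\epsilon\le\frac{1.047}{\ln3}. \tag{5}$$

Since $n-1$ weighings always suffice, we may assume that $n$ is large.

Put $L=\epsilon\ln n$. A candidate with $r$ light coins, $0<r<n$, gets *level* $j=\lceil\ln\binom nr/L\rceil$ and *mass* $e^{-(1+\epsilon)jL}$. Since $\binom nr\ge2^{\min(r,n-r)}$, at most $3jL$ values of $r$ have level $j$. Each contributes at most $e^{jL}$ candidates. The total mass is therefore at most $\sum_{j\ge1}3jLe^{-\epsilon jL}$, which is at most $1$ for large $n$.

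The algorithm keeps a set of remaining candidates, which always includes the target, and repeats the following step.

- If no candidate has more than a $\beta$ fraction of the remaining mass, it performs the weighing of Theorem 3 for the normalized masses, and discards the inconsistent candidates.
- Otherwise it tests a candidate of largest mass by Lemma 6. It stops if this is the target, and discards the candidate if not.

Let $B=\ln\binom nd\ge\ln n$, and let $j$ be the level of the target. Then $jL\le B+L\le(1+\epsilon)B$. A step of the first kind multiplies the remaining mass by at most $\alpha$, and this mass never falls below the mass of the target. So there are at most $(1+\epsilon)^2B/\ln(1/\alpha)$ such steps.

A tested candidate has level at most $j$. When a candidate of some level is tested, fewer than $1/\beta$ candidates of that level remain, because they all have the same mass. So there are at most $j/\beta$ tests. For large $n$, their total cost is at most

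$$\frac{j\,\nu(n)}\beta\le\frac{(1+\epsilon)\,\nu(n)}{\beta\epsilon\ln n}\,B\le\epsilon B .$$

The theorem follows from (5). □
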